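\documentclass[11pt]{article}

\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\out}{{\mathrm{out}\hbox{-}\mathrm{div}}}
\newcommand{\ansd}{{\mathrm{ansd}}}
\newcommand{\swap}{{\mathrm{swap}}}
\newcommand{\calL}{{\mathcal{L}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\SP}{{\mathrm{SP}}}
\newcommand{\GS}{{\mathrm{GS}}}
\newcommand{\GSbal}{{\mathrm{GS/bal}}}
\newcommand{\GScat}{{\mathrm{GS/cat}}}

\title{\textbf{Outer Diversity of Small Domains\\ via Double Counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
  \textbf{Abstract:} Outer diversity of a set of rankings, called a
  domain, measures how close a random ranking is to its nearest member.
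  Faliszewski, Jabrocki, S{\l}uszniak, Sornat, Szufa, and W\k{a}s proved
  that for domains of polynomial size it tends to zero as the number of
  candidates grows. We give a half-page proof that rests on a single
  injection and invokes no concentration inequality. It applies to all
  domains of subexponential size. We deduce that outer diversity also
  tends to zero for peak-pit domains, including the single-peaked one,
  and we give short proofs of three results of the same authors on
  group-separable domains defined by binary trees.
\end{quote}

\section{Introduction}

We give a simple proof that preference domains with few votes have low
outer diversity. We first describe this statement informally and recall
how it has been proved so far.

A \emph{vote} ranks $m$ candidates, and a \emph{domain} lists the votes
that may be cast. A voter whose true ranking is not on the list has to
settle for the nearest one that is. \emph{Outer diversity}, due to
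\citet{structured}, measures how good this substitute is for a uniformly
random true ranking (see Section~\ref{sec:prelim} for definitions). It
equals $1$ if nothing is lost, and $0$ if, on average, the substitute
orders only half of the pairs of candidates correctly.

\citet{structured} showed that outer diversity of constant-size domains
tends to $0$ as $m$ grows. \citet[Theorem~4.1]{condorcet} extended this
to all domains of polynomial size, such as the single-crossing ones.
This is the most general asymptotic result of their paper and the main
subject of ours. Their proof partitions all votes according to the
nearest member of the domain, compares the parts with balls by means of
Mahonian numbers, and estimates a conditional expectation using three
radii. The radii are controlled through the Lehmer code, which expresses
swap distance as a sum of independent random variables, and the
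inequality of \citet{hoeffding}. A union bound shortens this argument
considerably, but the result still rests on the Lehmer code and on
Hoeffding's inequality, whose own proof requires estimating exponential
moments.

The trade-off between size and average swap distance also appears in
rate-distortion theory~\citep{wang,farnoud}. There, lower bounds on size
follow from upper bounds on the volume of a ball. For example,
\citet{farnoud} bound the ball of radius $r$ by $\binom{r+m-1}{r}$.
However, for $r = cm^2$ with $c > e^{-2}$ this eventually exceeds $m!$,
whereas our problem requires $c$ arbitrarily close to $1/4$.

\paragraph{Contributions.}
Our main contribution is a self-contained counting proof of the
polynomial-size theorem (Section~\ref{sec:small}). The idea is that a
vote close to $v$ has many pairs of candidates whose exchange creates a
disagreement with $v$, but few on which such an exchange can be undone.
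Hence balls around $v$ grow geometrically, and the inner ones must be
tiny. We need no encoding of rankings, no independence, and no moments.
Exponential tail bounds for swap distance are classical, and so is
comparing two sets by counting local moves between them, as in the
switching method~\citep{mckay}. Transpositions also underlie the
concentration bounds for permutations of \citet{chatterjee}. We claim
only the particular argument, which we have not seen elsewhere.

The proof works unchanged for all domains of subexponential size, and it
recovers the rate of convergence implicit in the original proof. In
Section~\ref{sec:large} we combine it with the Sauer--Shelah lemma to
show that outer diversity of peak-pit domains tends to $0$. For the
single-peaked domain this was left open by \citet{condorcet}. We also
give short proofs of their Theorems~4.3, 4.6, and~4.8, on
group-separable domains. Proofs not given in the main text are in
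Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ is a set of $m \geq 2$ candidates and $\calL(C)$ is the
set of all $m!$ \emph{votes}, i.e., linear orders over $C$. Two votes
\emph{agree} on a pair of candidates if they order it in the same way,
and otherwise they \emph{disagree} on it. All expectations are over a
uniformly random vote $u \in \calL(C)$.

\subsection{Domains}

A \emph{domain} is a nonempty subset of $\calL(C)$. Our main theorem
concerns arbitrary domains, and the following ones appear only in its
applications and in Section~\ref{sec:large}. All of them are
\emph{Condorcet domains}, i.e., any odd number of voters with votes from
the domain has a transitive majority relation. A subscript $m$ gives the
number of candidates.

\begin{description}
\item[Peak-Pit.] In such a domain, every triple of candidates has a
  member that no vote ranks first within the triple (it is
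  \emph{never-top}), or a member that no vote ranks last within the
  triple (it is \emph{never-bottom})~\citep{danilov}.

\item[Single-Peaked (SP).] A \emph{top set} of a vote consists of its
  $i$ highest-ranked candidates, for some $0 \leq i \leq m$. Given an
  ordering of $C$, called the axis, $\SP$ consists of the votes whose
  top sets are all intervals of the axis~\citep{black}. It is a peak-pit
  domain, as the middle candidate of each triple is never-bottom.

\item[Single-Crossing (SC).] The votes of such a domain can be listed so
  that each pair of candidates changes its order at most once. Thus
  there are at most $\binom{m}{2}+1$ of them.

\item[Group-Separable (GS).] Let $T$ be a \emph{binary tree}, i.e., a
  rooted tree whose internal nodes have exactly two children each, with
  leaf set $C$. Ordering the children of every internal node orders the
  leaves, and $\GS(T)$ is the set of votes that arise in this
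  way~\citep{inada,karpov}. We write $\GSbal$ if the depths of the
  leaves differ by at most one, and $\GScat$ if every internal node has
  a leaf child (so $T$ is a \emph{caterpillar}).
\end{description}

\subsection{Outer Diversity}

The \emph{swap distance} $\swap(u,v)$ is the number of pairs on which
$u$ and $v$ disagree or, equivalently, the least number of swaps of
adjacent candidates that turn $u$ into $v$. Following
\citet{structured}, for a domain $D$ we let
$\ansd(D) = \E[\min_{v \in D}\swap(u,v)]/\binom{m}{2}$ and
$\out(D) = 1 - 2\cdot\ansd(D)$. In terms of Kendall's correlation
$\tau$, this reads
\begin{equation}\label{eq:def}
  \out(D) = \E\Big[\max_{v \in D} \tau(u,v)\Big],
  \qquad\text{where}\qquad
  \tau(u,v) = 1 - \frac{2\cdot\swap(u,v)}{\binom{m}{2}}.
\end{equation}
Reversing $u$ negates $\tau(u,v)$, so $\E[\tau(u,v)] = 0$ for each $v$.
Hence $0 \leq \out(D) \leq 1$.

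\section{Outer Diversity of Domains With Few Votes}\label{sec:small}

The second sentence of the following theorem contains Theorem~4.1 of
\citet{condorcet}.

\begin{theorem}\label{thm:main}
  For every domain $D$ over $m \geq 2$ candidates and every
  $\varepsilon \in (0,1)$,
  \[
    \out(D) \leq 2\varepsilon
      + |D|\cdot(1-\varepsilon)^{\lfloor \varepsilon m/8 \rfloor}.
  \]
  Consequently, if $D_m$ is a domain over $m$ candidates for each $m$,
  and $|D_m|$ is bounded by a polynomial in $m$, or merely
  $|D_m| = e^{o(m)}$, then $\lim_{m\to\infty}\out(D_m) = 0$.
\end{theorem}

\begin{proof}
  Fix a vote $v$ and let
  $B(t) = \{u \in \calL(C) : \tau(u,v) \geq t\}$. We claim that
  \begin{equation}\label{eq:step}
    |B(t + 8/m)| \leq (1-\varepsilon)\cdot|B(t)|
    \qquad\text{for all } t \geq \varepsilon.
  \end{equation}
  Take a vote $u \in B(t+8/m)$ and a pair $\{a,b\}$ on which it agrees
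  with $v$. Exchanging the positions of $a$ and $b$ in $u$ gives a vote
  $u'$ that disagrees with $v$ on $\{a,b\}$. Only pairs containing $a$
  or $b$ can change order, and there are fewer than $2(m-1)$ of them. So
  $\tau$ drops by less than $4(m-1)/\binom{m}{2} = 8/m$, and
  $u' \in B(t)$. The map $(u,\{a,b\}) \mapsto (u',\{a,b\})$ is
  injective, as repeating the exchange restores $u$. Each vote in
  $B(t+8/m)$ agrees with $v$ on at least $\frac{1}{2}\binom{m}{2}$
  pairs, while each vote in $B(t)$ disagrees with $v$ on at most
  $\frac{1-\varepsilon}{2}\binom{m}{2}$ pairs. This
  proves~\eqref{eq:step}.

  Starting from $t = \varepsilon$, we can take
  $k = \lfloor \varepsilon m/8 \rfloor$ steps of length $8/m$ without
  passing $2\varepsilon$, so
  $|B(2\varepsilon)| \leq (1-\varepsilon)^k \cdot m!$. Summing over
  $v \in D$, we see that $\max_{v \in D}\tau(u,v) \geq 2\varepsilon$
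  holds for at most a $|D|(1-\varepsilon)^k$ fraction of the votes $u$.
  As $\tau \leq 1$, the bound follows from~\eqref{eq:def}. If
  $|D_m| = e^{o(m)}$, then the second term of the bound tends to $0$ for
  each fixed $\varepsilon$, and $\varepsilon$ can be arbitrarily small.
\end{proof}

Letting $\varepsilon$ depend on the domain gives a rate of convergence.
For polynomial size, it is the rate that appears in the last step of the
original proof.

\begin{corollary}\label{cor:rate}
  For every domain $D$ over $m \geq 2$ candidates,
  \[
    \out(D) \leq \sqrt{\frac{32\ln(m|D|)}{m}} + \frac{e}{m}.
  \]
  In particular, domains of polynomial size, including the
  single-crossing ones, have outer diversity $O(\sqrt{\log(m)/m})$.
\end{corollary}

\begin{proof}
  Let $\varepsilon = \sqrt{8\ln(m|D|)/m}$. If $\varepsilon \geq 1$, the
  bound is trivial. Otherwise, apply Theorem~\ref{thm:main} and note
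  that
  $(1-\varepsilon)^{\lfloor \varepsilon m/8\rfloor}
   \leq e^{1-\varepsilon^2 m/8} = e/(m|D|)$.
\end{proof}

\section{Asymptotic Behavior of Larger Domains}\label{sec:large}

$\SP$ and the $\GS$ domains have $2^{m-1}$ votes each, so
Theorem~\ref{thm:main} does not apply to them directly. In this section
we show that the former reduces to it, and that the latter admit short
direct arguments.

\subsection{Peak-Pit Domains}

A vote is determined, up to a small error, by a few of its top sets. The
top sets of peak-pit domains were studied, under the name of ideals, by
\citet{danilov}. There are only quadratically many of them, so every
peak-pit domain is close to a domain of polynomial size.

\begin{theorem}\label{thm:peak-pit}
  Every peak-pit domain $D$ over $m \geq 2$ candidates satisfies
  $\out(D) = O\big((\log(m)/m)^{1/3}\big)$, with an absolute implied
  constant.
\end{theorem}

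\begin{corollary}
  We have $\lim_{m\to\infty}\out(\SP_m) = 0$.
\end{corollary}

\subsection{Group-Separable Domains}

Let $T$ be a binary tree. For an internal node $x$, let $L_x$ and $R_x$
be the sets of leaves in the subtrees of its two children, and let
$n_x = |L_x|+|R_x|$. Put $s_{ab} = 1$ if $u$ ranks $a$ above $b$, and
$s_{ab} = -1$ otherwise, and define
\[
  W_x = \sum_{a \in L_x,\; b \in R_x} s_{ab}.
\]
This is a centered form of the statistic of \citet{mann}. Each pair of
candidates is split at exactly one node. Hence, for $v \in \GS(T)$ we
have $\binom{m}{2}\tau(u,v) = \sum_x \pm W_x$, where the sign at $x$
records which of $L_x$ and $R_x$ comes first in $v$. All choices of
signs occur, so
\begin{equation}\label{eq:gs}
  \out(\GS(T)) = \frac{1}{\binom{m}{2}}\sum_x \E|W_x|.
\end{equation}
This node-by-node decomposition is due to \citet{structured} and, in
terms of distances, it is also the basis of the proofs of
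\citet{condorcet}. We first use it to obtain their Theorem~4.8, with an
explicit constant. The key step is again an exchange of two
candidates.\footnote{The last computation in the original proof uses the
  inequality $\sum_x \min(|L_x|,|R_x|) \leq m$, which can fail: for the
  perfect tree with $8$ leaves, the sum is $12$. Summing level by level
  avoids this step.}

\begin{theorem}\label{thm:bal}
  Every $\GSbal$ domain over $m \geq 2$ candidates has outer diversity
  at most $10/\sqrt{m}$.
\end{theorem}

\begin{proof}
  Expand $W_x^2$ into products $s_{ab}s_{a'b'}$. If the two pairs are
  disjoint, then exchanging $a$ and $b$ in $u$ negates the product, so
  its expectation is $0$. There are $|L_x||R_x|(n_x-1) \leq n_x^3/4$
  other products. Thus
  $\E|W_x| \leq \sqrt{\E[W_x^2]} \leq n_x^{3/2}/2$.

  If $T$ has height $h$, then all its leaves have depth at least $h-1$,
  so $m \geq 2^{h-1}$. The nodes at depth $i$ therefore satisfy
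  $n_x \leq 2^{h-i} \leq 2m/2^i$, and their values $n_x$ add up to at
  most $m$. Hence
  \[
    \sum_x \E|W_x| \leq \sum_{i \geq 0}\frac{m}{2}\sqrt{\frac{2m}{2^i}}
    = (1+\sqrt{2})\,m^{3/2}.
  \]
  It remains to divide by $\binom{m}{2} \geq m^2/4$.
\end{proof}

Evaluating the terms of~\eqref{eq:gs} exactly gives Theorems~4.3 and~4.6
of \citet{condorcet}. For the former, the method of \citet{harding}
lowers their count of $O(m^4)$ operations. For the latter, we only
condense their calculation.

\begin{theorem}\label{thm:alg}
  Given a binary tree $T$ with $m \geq 2$ leaves, one can compute
  $\out(\GS(T))$ exactly, using $O(m^3)$ arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:cat}
  Let $H_n = \sum_{i=1}^n 1/i$. For each $m \geq 2$,
  \[
    \out(\GScat_m) = \frac{1}{2} + \frac{1}{m-1}
      - \frac{H_m - \frac{1}{2}H_{\lfloor m/2\rfloor}}{m(m-1)}.
  \]
\end{theorem}

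The same calculation shows that the assumption $|D_m| = e^{o(m)}$ in
Theorem~\ref{thm:main} cannot be relaxed to $|D_m| \leq 2^{\alpha m}$
for any fixed $\alpha > 0$, even among Condorcet domains.

\begin{corollary}\label{cor:sharp}
  For all integers $m \geq 2$ and $0 \leq k < m$, there is a Condorcet
  domain over $m$ candidates with $2^k$ votes and outer diversity at
  least $k/(2m)$.
\end{corollary}

\section{Conclusions}

Counting exchanges of two candidates suffices to show that domains of
polynomial, and even subexponential, size have outer diversity tending
to $0$. The same limit follows for peak-pit domains, in line with the
low values that \citet{condorcet} observed for them with six and seven
candidates. We have not tried to optimize the constants, or the rate in
Theorem~\ref{thm:peak-pit}. Our arguments do not decide whether $\GScat$
has the highest outer diversity among all Condorcet domains.

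\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:peak-pit}}

We use the following case of the lemma of \citet{sauer} and
\citet{shelah}. Let $\mathcal{F}$ be a family of subsets of an
$m$-element set $C$. If every three-element set $X \subseteq C$ has a
subset that is not of the form $F \cap X$ with $F \in \mathcal{F}$, then
$|\mathcal{F}| \leq 1 + m + \binom{m}{2}$.

Let $\mathcal{F}$ consist of all top sets of the votes in $D$. If $c$ is
never-top in a triple $X$, then no top set meets $X$ in exactly $\{c\}$.
If $c$ is never-bottom, then no top set meets $X$ in exactly
$X \setminus \{c\}$. Hence
$|\mathcal{F}| \leq 1 + m + \binom{m}{2} \leq m^2$. (For $\SP$ the lemma
is not needed, as the top sets are intervals of the axis.)

Fix a positive integer $k$ and a reference order of $C$. Cut each vote
$v \in D$ into $k$ consecutive, possibly empty, blocks of at most
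$\lceil m/k \rceil$ candidates, and sort each block by the reference
order. Call the result $v'$ and let $D' = \{v' : v \in D\}$. The vote
$v'$ is determined by the $k-1$ top sets at which we cut, so
$|D'| \leq m^{2(k-1)}$. Each candidate shares a block with at most
$\lceil m/k \rceil - 1 \leq (m-1)/k$ others, so
$\swap(v,v') \leq \binom{m}{2}/k$. Thus
$\tau(u,v) \leq \tau(u,v') + 2/k$ for every $u$. By~\eqref{eq:def} and
Corollary~\ref{cor:rate},
\[
  \out(D) \leq \frac{2}{k} + \out(D')
  \leq \frac{2}{k} + 8\sqrt{\frac{k\ln m}{m}} + \frac{e}{m}.
\]
Taking $k = \lceil (m/\ln m)^{1/3} \rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Fix an internal node $x$ and let $p = |L_x|$ and $q = |R_x|$. Restrict
$u$ to $L_x \cup R_x$ and replace each candidate by the letter $L$ or
$R$, according to its set. The result is uniformly distributed over the
$\binom{p+q}{p}$ possible words. Let $g_j$ count the words with exactly
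$j$ pairs in which an $R$ precedes an $L$. Then
$\E|W_x| = \sum_{j=0}^{pq} g_j\,|pq-2j| / \binom{p+q}{p}$.

Splitting on the first letter shows that the polynomials
$G_{p,q}(z) = \sum_j g_j z^j$ satisfy
$G_{p,q} = G_{p-1,q} + z^p G_{p,q-1}$, with $G_{p,0} = G_{0,q} = 1$.
This gives the classical formula for Gaussian binomial coefficients,
\[
  G_{p,q}(z) = \prod_{i=1}^{p}\frac{1-z^{q+i}}{1-z^i},
\]
since for this product the recurrence reduces to the identity
$1-z^{p+q} = (1-z^p) + z^p(1-z^q)$. Modulo $z^{pq+1}$, multiplying or
dividing a power series by a factor $1-z^i$ takes one pass over its
coefficients. So we find $\E|W_x|$ in $O(p \cdot pq) = O(m \cdot pq)$
operations. The products $pq$ add up to $\binom{m}{2}$ over all nodes,
so~\eqref{eq:gs} is evaluated in $O(m^3)$ operations. \qed

\subsection{Proof of Theorem~\ref{thm:cat}}

For each $n \in \{2,\dots,m\}$, the caterpillar has one internal node
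$x$ with $n_x = n$. If $u$ ranks a fixed leaf child of $x$ in position
$i$ among these $n$ candidates, then $|W_x| = |n+1-2i|$. Hence
\begin{equation}\label{eq:cat}
  \E|W_x| = \frac{1}{n}\sum_{i=1}^{n}|n+1-2i| =
  \begin{cases}
    n/2 & \text{if $n$ is even},\\
    n/2 - 1/(2n) & \text{if $n$ is odd}.
  \end{cases}
\end{equation}
The right-hand side is $0$ for $n = 1$, so we may sum over
$n = 1,\dots,m$. The sum is
$\frac{1}{4}m(m+1) - \frac{1}{2}\big(H_m - \frac{1}{2}H_{\lfloor m/2\rfloor}\big)$,
and dividing by $\binom{m}{2}$ gives the formula. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

In the caterpillar, fix the order of the children at all but the $k$
internal nodes closest to the root. This leaves $2^k$ votes of
$\GScat_m$, which form a Condorcet domain. In the derivation
of~\eqref{eq:gs}, each fixed node now contributes $\pm\E[W_x] = 0$.
By~\eqref{eq:cat}, each free node contributes at least $(n_x-1)/2$. The
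values $n_x - 1$ of the free nodes are the $k$ largest of
$1,\dots,m-1$, so they add up to at least $km/2$. The outer diversity is
therefore at least $\frac{1}{4}km/\binom{m}{2} \geq k/(2m)$. \qed

\end{document}
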